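\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{Theorem}{Theorem}
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{A Short Proof That Assortment Optimization \\ Under the Ising Model Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer whose customers buy several products at once must take the interactions between products into account when deciding what to offer. Vasilyev, Maier and Seifert described these interactions by the binary Ising model, and their main theorem states that the resulting assortment problem is NP-hard. We give a short proof of this theorem that uses only the NP-completeness of the independent set problem. Given a graph with $n$ nodes and adjacency matrix $A$, we take unit margins and the parameter matrix $2n(I-A)$. The expected profit of every assortment then rounds to the size of its largest independent subset. The problem is therefore strongly NP-hard, even with equal margins and no complementary pairs. With two additional products, the same reasoning rules out even exponentially weak approximation guarantees unless $\mathrm{P}=\mathrm{NP}$. We also give a short proof of those authors' second theorem, according to which an isolated group of complements should be offered in full.

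\smallskip
\noindent\textit{Keywords:} assortment optimization; Ising model; computational complexity; independent set
\end{abstract}

\section{Introduction}
\label{sec:intro}

When shoppers fill baskets, the value of carrying a product depends on the rest of the shelf. The product may take sales away from its substitutes and generate sales for its complements, and these effects pass on to further products. A retailer would therefore like to know whether the best assortment can be computed efficiently, and which products can be kept without any computation.

\cite{VMS} studied both questions under the binary Ising model, which has one parameter for each product and one for each pair of products. Their main theorem states that assortment optimization under this model is NP-hard, and their argument appeals to the hardness of the Ising partition function on nonplanar graphs \citep{Istrail}. Their second theorem states that an isolated group of products with no negative interactions belongs to the optimal assortment.

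In this paper, we prove the main theorem without using any result on partition functions. We turn the nodes of a graph into highly attractive products with unit margins, and we make adjacent products strong substitutes. Whatever is offered, a customer then buys, with high probability, as many products as possible without taking two adjacent ones. The expected profit thus reveals the size of a largest independent set. The proof needs no auxiliary products, and a single estimate gives both directions of the reduction. It also yields a stronger statement, since all margins are equal and all model parameters are small integers.

We add two further results, on which the main proof does not depend. First, we show that it is NP-hard to find an assortment that earns even an exponentially small fraction of the optimal profit. Second, we derive the theorem on complements from one application of the law of total expectation.

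Section~\ref{sec:lit} discusses earlier work and the origins of the ideas we use. Section~\ref{sec:model} recalls the choice model, Section~\ref{sec:ao} states and illustrates the results, and Section~\ref{sec:concl} concludes. Complete proofs are given in the appendices.

\section{Literature Review}
\label{sec:lit}

As \cite{VMS} observed, the binary Ising model coincides with the multivariate logit model of market baskets \citep{Russell}. Several hardness results are known for variants of this model in which only certain baskets can be bought. \cite{Tulabandhula} used a reduction from maximum cut for baskets of at most two products. \cite{Chen} and \cite{Jasin} allowed at most one product per category. The former proved strong NP-hardness for two categories, starting from maximum directed cut in acyclic graphs, and the latter proved NP-hardness even without interactions between categories. Category restrictions are limits of large negative Ising interactions. However, to reach the Ising model by this route, one needs one of those reductions together with a bound on the error caused by finite parameters.

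Independent sets were used by \cite{Aouad} to prove inapproximability under ranking preferences. Closer to our setting, \cite{He} used them to show that assortment optimization under general logit-based multi-purchase models is NP-hard to approximate within a factor of $O(n^{1-\epsilon})$. An instance of their problem specifies which bundles customers consider, as well as an attraction value and a revenue for each bundle. Their theorem does not by itself cover the Ising model, in which every basket is available, utilities are quadratic, and margins are additive.

Both ingredients of our reduction are classical. The first is that the maximum of $x^T(I-A)x$ over binary vectors is the size of a largest independent set (see, e.g., \citealp{Pardalos}). The second is that a Gibbs distribution with large parameters concentrates on its optimal configurations, which is a standard tool in hardness proofs for counting and sampling (see, e.g., \citealp{Jerrum}). For averages under a single Gibbs distribution, \cite{Galanis} obtained much finer results, including the hardness of approximating the average size of an independent set and the antiferromagnetic magnetization on graphs of bounded degree. Our contribution is to notice that the two elementary ingredients determine the profits of all assortments simultaneously, so that the maximization over assortments requires no separate analysis.

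Finally, the monotonicity behind the theorem on complements is a well-known consequence of the inequalities of \cite{FKG} and \cite{Holley}. Induction on the number of variables is also a familiar method in that area (see, e.g., \citealp{Preston}). We claim no novelty for the monotonicity itself, and we prove the case we need without invoking these inequalities.

\section{Model Formulation}
\label{sec:model}

We use the model of \cite{VMS}, writing baskets as sets instead of binary vectors. Let $\mathcal{N}=\{1,\dots,n\}$ be the set of products, and let $\theta$ be a symmetric $n\times n$ matrix. The utility of a basket $B\subseteq\mathcal{N}$ is
\begin{equation}
\label{utility}
U(B)=\sum_{i\in B}\theta_{ii}+\sum_{i,j\in B:\ i\ne j}\theta_{ij}.
\end{equation}
The second sum runs over ordered pairs, so a pair $\{i,j\}\subseteq B$ contributes $2\theta_{ij}$. A customer who is offered the assortment $S\subseteq\mathcal{N}$ buys the basket $B\subseteq S$, which may be empty, with probability
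\begin{equation}
\label{choice}
p_\theta(B|S)=\frac{e^{U(B)}}{Z_\theta(S)},\qquad\text{where}\quad Z_\theta(S)=\sum_{B'\subseteq S}e^{U(B')}.
\end{equation}
A sum of positive terms is at least as large as any one of them, so
\begin{equation}
\label{compare}
p_\theta(B|S)\le e^{U(B)-U(B^*)}\qquad\text{for all } B,B^*\subseteq S.
\end{equation}
This is the only bound on the choice probabilities that our hardness proofs require.

\section{Assortment Optimization}
\label{sec:ao}

\subsection{Problem Definition and Complexity}

If product $j$ has margin $r_j$, the retailer's problem is
\begin{equation}
\label{AO}
\max_{S\subseteq\mathcal{N}}R(S),\qquad\text{where}\quad R(S)=\sum_{B\subseteq S}p_\theta(B|S)\sum_{j\in B}r_j.
\end{equation}
The decision version takes rational $\theta$, $r$ and $K$ as input and asks whether $R(S)\ge K$ for some~$S$.

A set of nodes of a simple graph is \emph{independent} if no two of its nodes are adjacent. The following result, originally stated for cliques in the complementary graph, is the only one that we use without proof.

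\begin{Theorem*}[\citealp{Karp}]
Given a simple graph $G$ and a positive integer $k$, it is NP-complete to decide whether $G$ has an independent set of size at least $k$.
\end{Theorem*}

Our main result contains Theorem~1 of \cite{VMS}.

\begin{Theorem}
\label{thm:hard}
Problem~\eqref{AO} and its decision version are NP-hard. This remains true if all margins equal $1$, all diagonal entries of $\theta$ equal $2n$, and all other entries belong to $\{0,-2n\}$. In particular, the problem is strongly NP-hard.
\end{Theorem}

\noindent The proof is given in \ref{app:hard}. It shows that for $\theta=2n(I-A)$, where $I$ is the identity matrix and $A$ is the adjacency matrix of $G$, the integer nearest to $R(S)$ is the size of a largest independent subset of $S$.

\begin{Example}
Let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$, so that $r_1=r_2=r_3=1$ and
\begin{equation*}
\theta=\begin{pmatrix}6&-6&0\\-6&6&-6\\0&-6&6\end{pmatrix}.
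\end{equation*}
The basket $\{1,3\}$ has utility $12$, and every other basket has utility at most $6$. We find $R(\{1,2\})=1$ and $R(\{1,2,3\})\approx1.993$. The largest independent subsets of these assortments have sizes $1$ and $2$.
\end{Example}

\begin{Remark}
The argument in Appendix~B of \cite{VMS} takes $r_1=K+1$, $\theta_{11}=0$, and $r_j=0$ for $j\ne1$. For $1\in S$, it rewrites $R(S)\ge K$ as $Z_{\theta'}(S\setminus\{1\})\ge K$, where $\theta'$ is obtained by adding $2\theta_{1i}$ to each $\theta_{ii}$. This step leaves out the nonempty baskets that do not contain product~$1$. When they are included, the condition reads
\begin{equation*}
Z_{\theta'}(S\setminus\{1\})\ge K\,Z_\theta(S\setminus\{1\}).
\end{equation*}
A further argument is thus needed before the hardness of a single partition function can be applied. Our proof avoids this step and confirms the theorem.
\end{Remark}

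Theorem~\ref{thm:hard}, like the original result, concerns the optimal profit. A retailer might still hope to find a good assortment without knowing how much it earns. The next result excludes this in the worst case, once margins may differ and interactions may have either sign.

\begin{Proposition}
\label{prop:approx}
Fix a positive integer $c$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, for every instance with nonnegative margins, an assortment $\widehat S$ such that
\begin{equation*}
R(\widehat S)\ge2^{-n^c}\max_{S\subseteq\mathcal{N}}R(S).
\end{equation*}
\end{Proposition}

\noindent The proof (see \ref{app:approx}) adds two products to the graph. The first has a high margin but sells well only alongside a large independent set. The second has a tiny margin, always sells well, and displaces the first. By deciding whether to offer the second product, the retailer solves the independent set problem.

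\subsection{Structure of Optimal Assortments}

Both reductions rely on negative interactions. Where these are absent, the assortment decision is immediate. This is Theorem~2 of \cite{VMS}, which we state with the sign condition on the margins made explicit.

\begin{Theorem}
\label{thm:compl}
Let $\mathcal{H}\subseteq\mathcal{N}$ satisfy $\theta_{ij}=0$ for all $i\in\mathcal{H}$, $j\notin\mathcal{H}$, and $\theta_{ij}\ge0$ for all distinct $i,j\in\mathcal{H}$. If the margins in $\mathcal{H}$ are nonnegative, then some optimal assortment contains $\mathcal{H}$. If they are positive, then every optimal assortment contains $\mathcal{H}$.
\end{Theorem}

\noindent The proof is given in \ref{app:compl}. Conditioning on the purchase of a product amounts to removing it and making its complements more attractive. It is therefore enough to show that the profit increases with attractiveness, and the same conditioning proves this by induction.

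\section{Conclusions and Future Work}
\label{sec:concl}

We showed that the NP-hardness of assortment optimization under the Ising model follows from comparing each basket with a largest independent subset of the assortment. Substitution between products with equal margins is enough to make the optimal profit hard to compute, whereas an isolated group of complements can always be offered in full.

Our hard instances have strong interactions, which make customers behave almost deterministically. Parameters estimated from sales data may be much milder. In view of Proposition~\ref{prop:approx}, useful approximation guarantees must rely on additional assumptions, and it would be valuable to identify conditions that are both sufficient for such guarantees and satisfied in practice.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

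Let $G$ be a simple graph on $\mathcal{N}$ with adjacency matrix $A$, and let $1\le k\le n$ be an integer. In polynomial time, construct the instance
\begin{equation*}
\theta=2n(I-A),\qquad r_1=\dots=r_n=1,\qquad K=k-\tfrac12.
\end{equation*}
If $m(B)$ denotes the number of edges with both endpoints in $B$, then $U(B)=2n\bigl(|B|-2m(B)\bigr)$.

Fix an assortment $S$, let $B^*$ be a largest independent subset of $S$, and put $\alpha=|B^*|$. Then $U(B^*)=2n\alpha$. We claim that every basket $B\subseteq S$ with $|B|\ne\alpha$ has $U(B)\le2n(\alpha-1)$. This is clear if $|B|<\alpha$. If $|B|>\alpha$, note that deleting one endpoint of each edge in $B$ leaves an independent set. Hence $m(B)\ge|B|-\alpha$, and so $|B|-2m(B)\le2\alpha-|B|\le\alpha-1$.

By~\eqref{compare}, each basket with $|B|\ne\alpha$ has probability at most $e^{-2n}$. Therefore,
\begin{equation*}
|R(S)-\alpha|\le\sum_{B\subseteq S}p_\theta(B|S)\,\bigl||B|-\alpha\bigr|\le2^n\cdot e^{-2n}\cdot n<\tfrac12,
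\end{equation*}
where the last step uses $2n\cdot2^n\le4^n<e^{2n}$. Since $\alpha$ and $k$ are integers, $R(S)\ge K$ holds exactly when $\alpha\ge k$. Thus, some assortment earns at least $K$ if and only if $G$ has an independent set of size at least $k$. \qed

\section{Proof of Proposition~\ref{prop:approx}}
\label{app:approx}

Let $G$ be a simple graph with node set $V$, let $\alpha$ be the size of its largest independent set, and let $k$ be a positive integer. As in \ref{app:hard}, $|C|-m(C)\le\alpha$ for every $C\subseteq V$. Take the products to be the nodes of $G$ together with two new products $a$ and $b$, so that $n=|V|+2$. Put
\begin{equation*}
\delta=2^{-n^c-2},\qquad M=n+2n^c+4,\qquad\text{so that}\quad 2^ne^{-M}<2^{n-M}=\delta^2.
\end{equation*}
Let $r_a=1$, $r_b=\delta$, and $r_i=0$ for $i\in V$. Define the symmetric matrix $\theta$ by $\theta_{ij}=-M$ for each edge $\{i,j\}$ of $G$,
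\begin{equation*}
\theta_{aa}=-(2k-1)M,\qquad\theta_{ai}=M\ \ (i\in V),\qquad\theta_{bb}=2nM,\qquad\theta_{ab}=-2nM,
\end{equation*}
and zero elsewhere. This instance can be constructed in polynomial time. For a basket $B$, write $C=B\cap V$, and let $x_a,x_b\in\{0,1\}$ indicate whether $a$ and $b$ belong to $B$. Then
\begin{equation*}
U(B)/M=-2m(C)+x_a\bigl(2|C|-2k+1\bigr)+2n\,x_b(1-2x_a).
\end{equation*}
By~\eqref{compare}, the baskets whose utility is at least $M$ below that of a given available basket have total probability less than $\delta^2$. We apply this three times.
\begin{enumerate}
\item[(i)] Suppose that $b\in S$. Every basket containing $a$ has utility at most $(2n-1)M$, whereas $U(\{b\})=2nM$. Hence $R(S)<\delta^2+\delta<2\delta$.
\item[(ii)] Suppose that $b\notin S$ and $\alpha<k$. Every basket containing $a$ has utility at most $(2\alpha-2k+1)M\le-M$, whereas $U(\emptyset)=0$. Hence $R(S)<\delta^2$.
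\item[(iii)] Suppose that $S=V\cup\{a\}$ and $\alpha\ge k$. Every basket without $a$ has utility at most $0$, whereas $a$ together with an independent set of size $k$ has utility $M$. Hence $R(S)>1-\delta^2>1/2$.
\end{enumerate}
Now let $\widehat S$ earn at least $2^{-n^c}=4\delta$ times the optimal profit. If $\alpha\ge k$, then $R(\widehat S)>2\delta$ by~(iii), so $b\notin\widehat S$ by~(i). If $\alpha<k$, we use $R(\{b\})\ge\delta/2$, which holds because $\theta_{bb}\ge0$. It gives $R(\widehat S)\ge2\delta^2$, so $b\in\widehat S$ by~(ii). Checking whether $b\in\widehat S$ therefore decides whether $\alpha\ge k$. \qed

\section{Proof of Theorem~\ref{thm:compl}}
\label{app:compl}

Since $U(B)=U(B\cap\mathcal{H})+U(B\setminus\mathcal{H})$, distribution~\eqref{choice} factorizes, and $R(S)=R(S\cap\mathcal{H})+R(S\setminus\mathcal{H})$. We may thus assume that $\mathcal{H}=\mathcal{N}$. Keep the margins and the off-diagonal entries of $\theta$ fixed, and write $R(S;h)$ for the expected profit when the diagonal entries are $\theta_{ii}=h_i$, $i\in S$.

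Take $k\in S$. Let $T=S\setminus\{k\}$, let $\pi>0$ be the probability that $k$ is bought, and let $h'_i=h_i+2\theta_{ik}\ge h_i$ for $i\in T$. By~\eqref{utility} and~\eqref{choice}, given that $k$ is not bought, the basket follows the model on $T$ with diagonal $h$. Given that $k$ is bought, the rest of the basket follows the model on $T$ with diagonal $h'$. Hence
\begin{equation}
\label{recursion}
R(S;h)=R(T;h)+\pi\,\bigl[r_k+R(T;h')-R(T;h)\bigr].
\end{equation}

We show by induction on $|S|$ that $R(S;h)$ is nondecreasing in every coordinate of $h\in\mathbb{R}^S$. There is nothing to prove for $S=\emptyset$. Otherwise, take any $k\in S$. By the induction hypothesis for $T$, the bracket in~\eqref{recursion} is at least $r_k\ge0$. On the right-hand side of~\eqref{recursion}, only $\pi$ depends on $h_k$, and it increases with $h_k$ because $\pi/(1-\pi)$ is proportional to $e^{h_k}$. This completes the induction.

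The bracket is therefore always at least $r_k$, and~\eqref{recursion} gives $R(S)\ge R(S\setminus\{k\})+\pi r_k$. Adding a product of $\mathcal{H}$ to an assortment thus never lowers the expected profit, and it strictly raises it if the margin of that product is positive. Both assertions follow. \qed

\end{document}
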